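# Minimum Transmission Rates for Reliable Stabilization of Linear Singular Networked Cascade Systems under Randomly Occurring Deception Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a sensor must transmit to keep the $p$th moment of an unstable plant bounded under random deception attacks. The plant is a stabilizable and detectable linear singular networked cascade control system (NCCS). It has an impulse-free inner loop, bounded disturbances and unknown constant actuator faults, but no delay or saturation. Payload size is unlimited, the transmission rate is bounded along every run, and a fully informed causal attacker can act in each sampling slot independently with probability $\beta\in(0,1)$.

Let $a>0$ be the largest real part of a pole, and let the sampling period be sufficiently small. The critical rate of time-triggered transmission is $2pa/\ln\frac{1}{4\beta(1-\beta)}$ packets per second if $\beta<1/2$, and no rate suffices otherwise. If the attacker can forge, insert and delete packets, the critical rate over all triggering rules is exactly half of this. It is approached by a mixed trigger that alternates corrections with heartbeats. If the attacker can forge and either insert or delete, but not both, the critical rate is $pa/\ln(1/\beta)$. If the attacker can only forge, it is given by an entropy formula involving all unstable poles. No secret key or acknowledgment link is used.

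## I. INTRODUCTION

A cascade control system has an inner loop, which is closed locally, and an outer loop, which is often closed over a shared network. When the inner plant has algebraic constraints, the result is a singular NCCS. The network can carry only a limited number of packets, and those packets can be attacked.

Mixed triggering was proposed to manage this situation. Liu *et al.* [2] switch at random between time-triggered and event-triggered transmission in a cascade loop subject to Bernoulli deception attacks. Murugesan and Liu [1] treat singular plants with actuator faults. Both give sufficient matrix inequalities for a linear controller and a sector-bounded attack signal. Such conditions do not say how many transmissions are necessary, or whether mixing saves any.

Fundamental limits are known for neighbouring problems. Without attacks, the information in triggering times is quantified in [3], [4]. With one packet per slot and recognizable dropouts of probability $\beta$, the mean-square threshold is $\beta\rho^2=1$, where $\rho$ is the open-loop spectral radius [7]. For non-adversarial noisy channels, moment stabilization is characterized through anytime capacity [5], [6]. Work on deception includes secure estimation with a fixed set of corrupted sensors [8] and the scheduling of stealthy attacks under an attack budget [9]. We know of no earlier determination of the least transmission rate under randomly occurring, unrecognizable false data.

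The contributions are as follows. They concern the cascade of [1] without delays or saturation. The sector bound on the attack is removed, and all causal sensors and controllers are allowed.

* **(i)** The threshold for time-triggered transmission is found. Random schedules that ignore the plant output do not improve it.
* **(ii)** Against an attacker who can forge, insert and delete, arbitrary triggering at rate $\alpha$ has the same threshold as time triggering at rate $\min\{1,2\alpha\}$. A new mixed trigger attains this threshold.
* **(iii)** The thresholds are also found for the three weaker forging attackers, with the restriction $\alpha\le1/2$ for the one who forges and deletes. If insertion or deletion is impossible, fast sampling and suitable triggering tolerate every $\beta<1$, whereas time triggering fails for $\beta\ge1/2$.

Several known tools are used: signalling through the plant [5], zooming quantizers [10], the Boyer–Moore majority counter [11], and list decoding completed by an error-free message [6]. The use of vote margins is related to the rubber method [12], and the two-trajectory lower bound to robust testing [13]. Silence as a protection against tampering appears in [14], [15].

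## II. PRELIMINARIES AND PROBLEM FORMULATION

Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the induced norm, $t^+=\max\{t,0\}$ for an expression $t$ in parentheses, and $H(r)=-r\ln r-(1-r)\ln(1-r)$. The moment order $p>0$ is fixed.

### A. Cascade Control System

The primary and secondary plants are

$$\Sigma_1:\quad \dot{\bar x}_1=A_1\bar x_1+B_1\bar y_2,\qquad \bar y_1=C_1\bar x_1+D_1w,$$

$$\Sigma_2:\quad \mathcal E\dot{\bar x}_2=A_2\bar x_2+B_2(\mathbb Gu+\mathcal K_2\bar x_2)+B_3w,\qquad \bar y_2=C_2\bar x_2+D_2w.$$

The matrix $\mathcal E$ may be singular, $w$ is bounded, and the primary input $u$ is held constant over slots of length $h$. The fault matrix $\mathbb G=\mathrm{diag}\{g_i\}$ is constant and unknown, with known bounds $0\le\underline g_i\le g_i\le1$. Put $\underline{\mathbb G}=\mathrm{diag}\{\underline g_i\}$.

The inner gain $\mathcal K_2$ is given, and $(\mathcal E,A_2+B_2\mathcal K_2)$ is regular and impulse free. The algebraic part of $\bar x_2$ is therefore a linear function of its dynamic part, $\mathbb Gu$ and $w$. Eliminating it and sampling $\bar y_1$ gives

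$$x_{k+1}=Ax_k+B\mathbb Gu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n.\tag{1}$$

We normalize so that $|x_0|,|w_k|,|v_k|\le1$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and let $\rho=\max_i|\lambda_i|$. Let $A_u$ be the part of $A$ belonging to the eigenvalues with $|\lambda_i|\ge1$.

**Standing assumption.** $(A,C)$ is detectable, $(A,B\underline{\mathbb G})$ is stabilizable, and $\rho>1$.

The theorems hold for every system (1) satisfying this assumption. The necessity proofs use zero disturbances, so they apply to the cascade for all $B_3,D_1,D_2$.

### B. Problem formulation

In slot $k$, the sensor reads $y_k$ and emits a symbol. This is either silence or a packet with an arbitrary real payload. The controller receives a symbol and applies $u_k$. A *design* is a pair of causal rules for sensor and controller, which may use a random seed.

Let $\beta_k$ be Bernoulli variables of mean $\beta\in(0,1)$, each independent of everything up to and including the emission in slot $k$. If $\beta_k=0$, the slot is *clean* and the emitted symbol is received. Otherwise it is *attacked*. The controller is not told $\beta_k$.

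**Definition 2.1.** In an attacked slot, an attacker of class $\mathsf F$ may *forge*, that is, replace a packet by any packet. Class $\mathsf{FI}$ may also *insert* a packet in place of silence. Class $\mathsf{FD}$ may forge or *delete* a packet. Class $\mathsf{FID}$ may do all three. Every attacker knows the design, the seed and the entire past, and may randomize. The attacker also chooses $x_0$, $\mathbb G$ and, causally, the disturbances.

In [1], the attack overwrites the controller input whether or not a packet was sent. This corresponds to $\mathsf{FID}$.

**Definition 2.2.** A design has *rate* $\alpha\in(0,1]$ if, for some $q_0$, the sensor sends at most $\alpha k+q_0$ packets in any $k$ consecutive slots of any run. It *stabilizes* against a class if

$$M_*:=\sup\ \mathbb E\{|x_k|^p+|u_k|^p\}<\infty,$$

where the supremum is over all $k$ and all attackers in the class. It is *time-triggered* if the decision to transmit in slot $k$ is determined by $k$, the seed and the symbols received earlier.

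Thus periodic, Bernoulli and controller-scheduled transmission all count as time-triggered. Stabilization bounds the $p$th moments of $\bar x_1(t)$ and $\bar x_2(t)$ for all $t$. Define

$$b=\begin{cases}2\sqrt{\beta(1-\beta)},&\beta<1/2,\\ 1,&\beta\ge1/2.\end{cases}$$

Four lemmas are needed. The first reduces control to repeated communication of a vector $\xi$, the input sequence that would cancel the estimated unstable state. A superscript $+$ on a variable denotes its value in the next epoch.

**Lemma 2.3.** There is $c_0\ge1$, depending only on the plant, with the following property. Fix an integer $\tau>3n$, a finite payload alphabet and $\delta\in(0,1)$. Then there is $c\ge1$ such that, after a fixed start-up without packets, the loop can be run in epochs of $\tau$ slots as follows.

(a) Each epoch has a communication *window* of $\tau-3n$ slots. When it opens, the sensor holds vectors $\chi$ and $\xi=\Gamma A_u^\tau\chi$. The matrix $\Gamma$ is selected by the sensor at start-up from a fixed finite set, and $\|\Gamma\|\le c_0$. Initially $|\chi|,|\xi|\le c$.

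(b) The symbol received in slot $k$ of the window is known to the sensor before it emits in slot $k+n$. Payloads outside the alphabet are read as a fixed letter.

(c) After the window, the controller chooses a vector $z$. With $\varepsilon=|\xi-z|+\delta|\xi|$,

$$|\chi^+|\le c_0\varepsilon+c,\qquad|\xi^+|\le\Omega\varepsilon+c,\qquad \Omega:=c_0^2\|A_u^\tau\|=\rho^{\tau+o(\tau)}.\tag{2}$$

(d) Suppose that at most $\alpha\tau$ packets are sent per window, and that $\xi$ and $z$ have uniformly bounded $p$th moments. Then the design has rate $\alpha$ and stabilizes.

*Proof.* See Appendix A. ∎

A *counter* [11] is a pair $(\hat m,\mu)$ consisting of a candidate name and an integer $\mu\ge0$. Initially $\mu=0$ and $\hat m$ is a fixed name. A vote for a name $j$ replaces the counter by $(j,1)$ if $\mu=0$. Otherwise it raises $\mu$ by one if $j=\hat m$, and lowers $\mu$ by one if $j\ne\hat m$. When the true name is $m$, the *score* is $S=\mu$ if $\hat m=m$, and $S=-\mu$ otherwise. The next lemma follows directly from these rules.

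**Lemma 2.4.** A vote for $m$ raises $S$ by one. Any other vote lowers $S$ by at most one.

**Lemma 2.5.** Let $d>0$ and $b^d\rho^p<1$. Suppose that for all large $\tau$ there is $N=d\tau+o(\tau)$ with the following property. For every finite set of names, some window protocol sends at most $\alpha\tau$ packets and, whatever name $m$ the sensor holds, leaves the controller with a counter satisfying

$$\mu\le N,\qquad S\ge N-2f.\tag{3}$$

Here $f$ counts the attacked slots among $N$ fixed slots of the window. Then a design using this protocol stabilizes at rate $\alpha$.

*Proof.* See Appendix B. ∎

For lower bounds, fix $\mathbb G$, set the disturbances to zero, and compare two *worlds* with initial states $\pm x_*$, where $|x_*|=1$. Given the seed and the received past, the next emitted symbol is determined in each world. A slot is *contested* if these two symbols differ. The *impersonation attack* delivers the other world's symbol in every attacked slot. If $\beta>1/2$, it ignores attacked slots at random, so as to act with probability $1/2$.

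**Lemma 2.6.** Suppose a design stabilizes against the impersonation attacks. Suppose also that, uniformly over their runs, at most $dk+O(1)$ of the first $k$ slots are contested. Then $b^d\rho^p\le1$.

*Proof.* We may assume $\beta\le1/2$. Fix $k$, choose $x_*$ with $|A^kx_*|\ge\rho^k$, and condition on the seed. Let $N=dk+O(1)$ be an even upper bound on the number of contested slots.

In each contested slot, record which world's symbol is delivered. Pad the record to length $N$ with further independent draws. The received history is the same function of this record in both worlds. In each world, the entries are independent and name the other world with probability $\beta$.

There are at least $2^N/(N+1)$ balanced records. Each has probability $(\beta(1-\beta))^{N/2}$ in both worlds. A common record produces common inputs, so the two states differ by $2A^kx_*$, and one has norm at least $\rho^k$. Hence

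$$2M_*\ge \rho^{pk}b^N/(N+1).$$

Letting $k\to\infty$ proves the claim. ∎

## III. MAIN RESULTS

We first find the time-triggered threshold, and then treat unrestricted triggering against each class of attackers. The necessity proofs remain valid if the sensor is given the full state, $\mathbb G$ and all previously received symbols.

**Theorem 3.1.** Fix any of the four attacker classes. A stabilizing time-triggered design of rate $\alpha$ exists if $b^\alpha\rho^p<1$. None exists if $b^\alpha\rho^p>1$.

*Proof.* In a time-triggered design, both worlds transmit in the same slots. Impersonation therefore needs only forging, and at most $\alpha k+q_0$ slots are contested. Lemma 2.6 gives necessity.

For sufficiency, send $m$ in the first $N=\min\{\lfloor\alpha\tau\rfloor,\tau-3n\}$ slots of the window. The controller counts the symbols in these slots as votes, reading silence as a fixed name. Lemma 2.4 gives (3), so Lemma 2.5 applies with $d=\alpha$. ∎

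The next theorem shows that one packet can buy two votes, and that no design improves on the resulting threshold.

**Theorem 3.2.** Against $\mathsf{FID}$, a stabilizing design of rate $\alpha$ exists if

$$b^{\min\{1,2\alpha\}}\rho^p<1.$$

None exists if the left side exceeds one.

*Proof. Necessity.* Every history produced by impersonation is possible in both worlds, so both sensors obey the rate bound along it. In a contested slot, at least one of them transmits. Thus at most $\min\{k,2\alpha k+2q_0\}$ slots are contested, and Lemma 2.6 applies.

*Sufficiency.* Suppose first that the sensor always knows the controller's counter. Number the steps $0,1,2,\dots$ and use the following **mixed trigger**.

| Step | Sensor transmits $m$ exactly when | Packet $j$ received | Silence received |
|---|---|---|---|
| even (correction) | $\hat m\ne m$ | vote for $j$ | vote for $\hat m$ |
| odd (heartbeat) | $\hat m=m$ | raise $\mu$ by one | lower $\mu$ by one |

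Every step changes $\mu$ by one. Hence $\mu$ is odd before each odd step, and it never becomes negative.

A clean even step is a vote for $m$. A clean odd step raises $\mu$ if the candidate is right and lowers it if the candidate is wrong. So every clean step raises $S$ by one, while an attacked step lowers $S$ by at most one.

An odd step never changes the candidate. The sensor therefore sees the same $\hat m$ at steps $2i+1$ and $2i+2$, and it transmits in exactly one of them. Consequently $N_0$ steps use at most $N_0/2+1$ packets, whatever the attacker does.

It remains to allow for the delay in Lemma 2.3(b). Let $N$ be the largest multiple of $n$ not exceeding $\min\{\tau-3n,\,2\alpha\tau-2n\}$. Run $n$ counters in rotation over the first $N$ slots of the window. The sensor then knows each counter before that counter's next step. At most $N/2+n\le\alpha\tau$ packets are sent.

Let the final counters be $(\hat m_t,\mu_t)$, with scores $S_t$. For each $t$, the controller feeds $\mu_t$ votes for $\hat m_t$ into one fresh counter. This counter has $\mu\le N$, and Lemma 2.4 gives

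$$S\ge\sum_tS_t\ge N-2f.$$

Lemma 2.5 now applies with $d=\min\{1,2\alpha\}$. ∎

If the attacker lacks the power to insert or the power to delete, the barrier at $\beta=1/2$ disappears.

**Theorem 3.3.** Consider $\mathsf{FI}$ with $0<\alpha\le1$, or $\mathsf{FD}$ with $0<\alpha\le1/2$. A stabilizing design of rate $\alpha$ exists if $\beta^\alpha\rho^p<1$. None exists if $\beta^\alpha\rho^p>1$.

*Proof.* See Appendix C. ∎

This has the form of the threshold for recognizable dropouts [7], although false packets cannot be recognized here. When the attacker can only forge, the entire unstable spectrum enters. Define

$$\Lambda(\theta)=\sum_{i=1}^n(\ln|\lambda_i|-\theta)^+,\qquad \Delta(\alpha)=\max_{0\le r\le\alpha}\Big\{H(r)-\Lambda\Big(\frac rp\ln\frac1\beta\Big)\Big\}.$$

**Theorem 3.4.** Against $\mathsf F$, a stabilizing design of rate $\alpha$ exists if $\Delta(\alpha)>0$. None exists if $\Delta(\alpha)<0$.

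*Proof.* See Appendix D. ∎

Call the infimum of $\alpha/h$ over stabilizing designs the *critical rate*. It is measured in packets per second.

**Corollary 3.5.** Suppose the standing assumption holds for all small $h$. Let $s_i$ be the finite poles of the cascade with its inner loop closed, and let $a=\max_i\mathrm{Re}\,s_i$. For fixed $p,\beta$ and all sufficiently small $h$, the critical rates are as follows.

| Triggering | Attacker | Critical rate |
|---|---|---|
| time-triggered | any class | $2pa\big/\ln\frac1{4\beta(1-\beta)}$ if $\beta<\frac12$; no design otherwise |
| unrestricted | $\mathsf{FID}$ | $pa\big/\ln\frac1{4\beta(1-\beta)}$ if $\beta<\frac12$; no design otherwise |
| unrestricted | $\mathsf{FI}$ or $\mathsf{FD}$ | $pa\big/\ln\frac1\beta$ |
| unrestricted | $\mathsf F$ | $(1+o(1))\sum_i(\mathrm{Re}\,s_i)^+\big/\ln\frac1h$ as $h\to0$ |

*Proof.* We have $\lambda_i=e^{hs_i}$. Every finite critical value of $\alpha$ in Theorems 3.1–3.3 is therefore proportional to $h$, and lies below $1/2$ for small $h$. This gives the first three rows.

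The expression maximized in $\Delta$ increases on $[0,1/2]$. For fixed $t>0$ and $\alpha=th/\ln(1/h)$, it follows that

$$\Delta(\alpha)=h\Big(t-\sum_i(\mathrm{Re}\,s_i)^++o(1)\Big).$$

This gives the last row. ∎

## IV. NUMERICAL EXAMPLE

Take the boiler-turbine matrices of [1], with $\mathcal K_2=[-3.8497\ \ {-2.4732}]$ and $\underline g_1=0.6$. Omit the delays and saturation. To make the outer loop necessary, change the $(1,1)$ entry of $A_1$ from $-1$ to $1$.

The inner loop is impulse free, and the finite poles are $1$, $-2$ and approximately $-0.216$. The unstable pole is controllable and observable. Let $h=0.1$ and $p=2$, so that $p\ln\rho=0.2$. Evaluating the formulas of Section III gives the following critical fractions $\alpha$ of used slots.

| | $\beta$ | Time-triggered | $\mathsf{FID}$ | $\mathsf{FI}$, $\mathsf{FD}$ | $\mathsf F$ |
|---|---|---|---|---|---|
| **Case 1** | 0.02 | 0.157 | 0.079 | 0.051 | 0.014 |
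| **Case 2** | 0.2 | 0.896 | 0.448 | 0.124 | 0.017 |
| **Case 3** | 0.6 | impossible | impossible | 0.392 | 0.019 |

At this sampling period, no design withstands $\mathsf{FID}$ once $\beta$ exceeds approximately $0.213$.

## V. CONCLUSIONS

Critical transmission rates have been obtained for moment stabilization of linear singular NCCSs under four classes of random deception attacks. Against the strongest class, a mixed trigger halves the time-triggered rate, and no triggering rule does better. Against the other classes, triggering also increases the tolerable attack probability when sampling is fast. Constant actuator faults that preserve stabilizability do not change the thresholds.

The cases of equality in the theorems are not decided here, nor is the exact threshold for $\mathsf{FD}$ with $\alpha>1/2$. The constructions do not optimize the moment bound. Delays, saturation and dissipativity levels are not treated.

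## VI. APPENDIX

We repeatedly use $(s+t)^p\le2^p(s^p+t^p)$ for $s,t\ge0$. We also use the fact that $\mathbb E\{V^+\mid\text{past}\}\le\lambda V+\text{const}$, with $\lambda<1$, keeps $\mathbb EV$ bounded. Here "past" means everything before the window. By Lemma 2.3(b), the sensor can track every quantity computed by the controller.

### A. Proof of Lemma 2.3

Choose coordinates $x=(x^u,x^s)$ with $A=\mathrm{diag}\{A_u,A_s\}$, and let $B_u$ be the upper block of $B$. Keep the actuators with $\underline g_i=0$ or $B_ue_i=0$ at zero, and remove them from the notation. Then $(A_u,B_u)$ is controllable.

By detectability, the unobservable subspace lies in $\{x^u=0\}$. Hence $x^u$ is a linear function of $Cx,\dots,CA^{n-1}x$, and no column of $C(sI-A)^{-1}B$ vanishes identically. Write

$$\det(sI-A)=\sum_{l=0}^n\pi_ls^{n-l},\qquad C\,\mathrm{adj}(sI-A)B=\sum_{l=1}^nM_ls^{n-l}.$$

For $k\ge n$, the Cayley–Hamilton theorem gives

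$$\sum_{l=0}^n\pi_ly_{k-l}=\sum_{l=1}^nM_l\mathbb Gu_{k-l}+O(1),\tag{4}$$

where the error bound depends only on the plant. For each $i$, some $M_le_i$ is nonzero.

*Start-up.* For each $i$, the controller applies one pulse $\kappa_0e_i$, preceded and followed by $n$ zero inputs. By (4), the sensor learns $g_i$ up to $O(1/\kappa_0)$. Given $\delta'\in(0,\delta]$, a large $\kappa_0$ thus lets it select $\hat g_i\in[\underline g_i,1]$ from a finite grid, with $|g_i-\hat g_i|\le\delta'$. Put $\hat{\mathbb G}=\mathrm{diag}\{\hat g_i\}$.

*Epochs.* An epoch consists of $n$ slots with zero input, the window, $n$ further slots with zero input, and $n$ slots whose stacked inputs form $z$. Outside the window, the sensor is silent and received symbols are ignored. From the first $n$ outputs, the sensor computes an estimate $\chi$ of the epoch's initial $x^u$, with error $O(1)$.

*Signalling.* Number the possible symbols, including silence, $0,\dots,q$. On receiving symbol $j_k$ in the window, the controller applies $u_k=\kappa j_ke_1$. Let $l_0$ be the least $l$ with $M_le_1\ne0$. At time $k+l_0$, the right side of (4) is

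$$\kappa g_1\sum_{l\ge l_0}M_le_1\,j_{k+l_0-l}+O(1),$$

where $j=0$ in the slots with zero input. Knowing the earlier symbols, the sensor obtains $j_k$ up to an error $O(\delta'q+1/\kappa)$. Choose $\delta'$ and $\kappa$ to make this error less than $1/2$. Induction on $k$ proves (b).

*State update.* Let $\mathcal C=[A_u^{n-1}B_u\ \cdots\ B_u]$, with right inverse $\mathcal C^\dagger$. Set

$$\mathbf G=I_n\otimes\mathbb G,\qquad\hat{\mathbf G}=I_n\otimes\hat{\mathbb G},\qquad\Gamma=-\hat{\mathbf G}^{-1}\mathcal C^\dagger.$$

Then $A_u^\tau\chi=-\mathcal C\hat{\mathbf G}\xi$. The disturbances, estimation errors and signalling inputs are bounded, so

$$\chi^+=\mathcal C\mathbf G(z-\xi)+\mathcal C(\mathbf G-\hat{\mathbf G})\xi+(\text{a bounded term}).$$

Take $c_0=\max\{1,\|\mathcal C\|,\|\mathcal C^\dagger\|/\min_i\underline g_i\}$ and $c$ sufficiently large. This proves (a) and (c).

Since $A_u$ is invertible, $|\chi|$ is at most a constant times $|\xi|$. Throughout the epoch, $x^u$ and $u$ are therefore bounded by a constant times $1+|\xi|+|z|$. The state $x^s$ is an exponentially weighted sum of past inputs and disturbances. Its moment is bounded by Minkowski's inequality for $p\ge1$, and by subadditivity for $p<1$. The rate bound holds with $q_0=2\tau$. This proves (d). ∎

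### B. Proof of Lemma 2.5

The hypothesis forces $\beta<1/2$. Put

$$\zeta=\Big(\frac{1-\beta}{\beta}\Big)^{1/(2p)},\qquad Z=\zeta^N,\qquad\delta=Z^{-2}.$$

Let $\mathrm q$ round each coordinate toward zero to a multiple of $\delta$. Thus $|\mathrm q(x)|\le|x|$ and $|x-\mathrm q(x)|\le\delta$.

The controller keeps a range $R$, initially $c$. The sensor's name is $m=\mathrm q(\xi/R)$ if $|\xi|\le ZR$, and $m=\infty$ otherwise. The set of names is finite. Given the final counter, the controller puts $\gamma=\zeta^\mu\in[1,Z]$ and sets

$$(z,R')=\begin{cases}\big(R\hat m,\ R\max\{1,|\hat m|^2\}/\gamma\big),&|\hat m|\le\gamma,\\(0,\ R\gamma),&|\hat m|>\gamma,\end{cases}\qquad R^+=\Omega R'+c.$$

Let $V=R+|\xi|^2/R$. We claim that

$$R'+\varepsilon^2/R'\le8\zeta^{-S}V.\tag{5}$$

By homogeneity, take $R=1$. There are three cases.

1. Suppose $\hat m\ne m$, so $\zeta^{-S}=\gamma$. Both branches give $1/\gamma\le R'\le\gamma$ and $|z|^2/R'\le\gamma$. Since $\varepsilon\le2|\xi|+|z|$, the left side of (5) is at most $\gamma(3+8|\xi|^2)$.
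2. Suppose $\hat m=m$ and $|m|\le\gamma$. Then $1/\gamma\le R'\le V/\gamma$ and $\varepsilon\le\delta+\delta Z\le2/\gamma$. The left side is at most $5V/\gamma$.
3. Suppose $\hat m=m$ and $|m|>\gamma$. Then $|\xi|>\gamma=R'$ and $\varepsilon\le2|\xi|$. The left side is at most $5|\xi|^2/\gamma$.

This proves (5). By (2) and the Cauchy–Schwarz inequality,

$$\frac{|\xi^+|^2}{R^+}\le\frac{(\Omega\varepsilon+c)^2}{\Omega R'+c}\le\frac{\Omega\varepsilon^2}{R'}+c.$$

Hence $V^+\le8\Omega\zeta^{-S}V+2c$. By (3),

$$\mathbb E\{\zeta^{-pS}\mid\text{past}\}\le\big(\beta\zeta^p+(1-\beta)\zeta^{-p}\big)^N=b^N.$$

Therefore

$$\mathbb E\{(V^+)^p\mid\text{past}\}\le(16\Omega)^pb^NV^p+(4c)^p.$$

The coefficient of $V^p$ is $(b^d\rho^p)^\tau e^{o(\tau)}$, which is less than one for large $\tau$. Since $|\xi|\le V$ and $|z|\le ZV$, Lemma 2.3(d) completes the proof. ∎

### C. Proof of Theorem 3.3

*Necessity.* Use the two worlds of Lemma 2.6 and condition on the seed. We construct a received history that is possible in both.

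For $\mathsf{FD}$, take the history consisting only of silence. In each world, the attacker needs to act only when that world's sensor transmits.

For $\mathsf{FI}$, deliver the symbol of world $+$ if it is a packet, and the symbol of world $-$ otherwise. This requires no deletion. In each world, the attacker needs to act only when the other world's sensor transmits.

In either case, the history has probability at least $\beta^{\alpha k+q_0}$ in both worlds. Thus $2M_*\ge\beta^{\alpha k+q_0}\rho^{pk}$ for all $k$, which gives $\beta^\alpha\rho^p\le1$.

*Sufficiency, Step 1: a protocol without false alarms.* Fix an integer $L\ge1$. Divide the window into *frames* of $\lceil L/\alpha\rceil+n$ slots. The last $n$ slots of a frame are unused, so the sensor knows its outcome before the next frame. In each frame, at most $L$ packets are sent, and $L$ slots are designated in advance as *trials*.

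A *stage* is a sequence of frames during which the sensor holds a name $m\in\mathcal M\cup\{\infty\}$, with $\mathcal M$ finite. The controller keeps a candidate $\hat m\in\mathcal M$, and may end the stage by raising an *alarm*. We construct protocols with two properties.

* (P1) An alarm occurs only if $m=\infty$.
* (P2) If a stage has had $N'$ trials and has either just raised an alarm or has $\hat m\ne m$, then at most $6L\sqrt{N'}$ of its trials were clean.

*Class $\mathsf{FD}$.* Since $\alpha\le1/2$, a frame has room for $L$ alarm slots and $L$ data slots. If $m=\infty$, the sensor transmits in the alarm slots, and these are the trials. Otherwise the data slots are the trials. The sensor sends $m$ in all of them if $\hat m\ne m$, and is silent if $\hat m=m$.

A packet in an alarm slot raises the alarm. After a frame with a packet in a data slot, the controller excludes its candidate for the rest of the stage. Its new candidate is a non-excluded name that has been received most often in this stage.

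Packets cannot be inserted. Hence (P1) holds, $m$ is never excluded, and a correct candidate is never replaced. If $m=\infty$, only the last frame can contain a clean trial, so (P2) holds.

Now let $m\in\mathcal M$, let the final candidate be wrong, and suppose $J$ frames contain a clean trial. After the $i$th such frame, $m$ has been received at least $i$ times, and so has the new candidate. These $J$ candidates are distinct. Thus $J(J+1)/2\le N'$, and there are at most $L\sqrt{2N'}$ clean trials.

*Class $\mathsf{FI}$.* The first $L$ slots of each frame are the trials. The controller keeps a set $\mathcal S\ni\hat m$, initially $\mathcal M$, and a list $\mathcal L\subset\mathcal S\setminus\{\hat m\}$, initially empty. The sensor sends $m$ in all trials if $m\in\mathcal S\setminus\mathcal L$, and is silent otherwise.

If every trial delivers a packet, the controller adds the received names lying in $\mathcal S\setminus\{\hat m\}$ to $\mathcal L$. Otherwise it *resets*: it replaces $\mathcal S$ by $\mathcal L$, empties $\mathcal L$, and picks a new candidate in $\mathcal S$ by a fixed rule. If $\mathcal S$ has become empty, it raises the alarm.

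Packets cannot be deleted, so a reset occurs only when the sensor is silent. A name $m\in\mathcal M$ therefore stays in $\mathcal S$, which gives (P1). A correct candidate is never replaced.

While $\hat m\ne m$, a clean trial either puts $m$ in $\mathcal L$ or causes a reset. With $J$ resets, at most $2J+1$ frames therefore contain a clean trial. The sizes of $\mathcal S$ after successive resets strictly decrease. Their sum is at most $N'$, because each member was received since the preceding reset. Hence $J(J-1)/2\le N'$. For $N'\ge1$, this gives $2J+1\le3+2\sqrt{2N'}\le6\sqrt{N'}$, proving (P2).

*Step 2: parameters.* Let $\kappa_L=(\lceil L/\alpha\rceil+n)/L$. Since $\beta^\alpha\rho^p<1$, we can choose $L$ and $\vartheta>1$ large, and then $\eta>0$ small, so that

$$p\kappa_L\ln\rho+\eta(p+\ln\vartheta)+\ln(\beta+1/\vartheta)<0.\tag{6}$$

For a large multiple $N$ of $L$, set

$$\tau=3n+\kappa_LN,\qquad K=e^{\eta N},\qquad\delta=(\Omega K)^{-2},\qquad Q=\frac{9L^2}\eta,\qquad\omega=\frac{Q\ln\vartheta}{\eta N}.$$

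Thus $K^\omega=\vartheta^Q$. A window has $N$ trials and at most $N\le\alpha\tau$ packets.

*Step 3: the controller.* The controller keeps a range $R$, initially $c$. Let $\mathcal M$ be the image of the unit ball under the rounding map $\mathrm q$ of Appendix B, with the present $\delta$.

A new stage begins when the window opens and after each alarm. After $\ell$ alarms, the sensor's name is $\mathrm q(\xi/(K^\ell R))$ if $|\xi|\le K^\ell R$, and $\infty$ otherwise. From now on, $\ell$ is the total number of alarms in the window. The controller sets

$$z=K^\ell R\,\hat m,\qquad R^+=2\Omega\delta K^\ell R+c.$$

Put $Y=\max\{R,|\xi|\}\ge c$ and $V=Y^p(Y/R)^\omega$. By (P1), $K^\ell R\le KY$.

If the final candidate is right, then $\varepsilon\le2\delta K^\ell R$, so $|\xi^+|\le R^+$. Therefore

$$V^+=(R^+)^p\le(4\Omega\delta K)^pV+(2c)^p.$$

If it is wrong, then $\varepsilon\le3KY$, so $Y^+\le3\Omega KY+c\le4\Omega KY$. Moreover,

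$$\frac{Y^+}{R^+}\le\frac{3\Omega KY+c}{2\Omega\delta K^\ell R+c}\le\frac{2K}{\delta}\,K^{-\ell}\,\frac YR.$$

Hence $V^+\le(4\Omega K)^p(2K/\delta)^\omega\vartheta^{-Q\ell}V$. In this case (P2) applies to all $\ell+1$ stages. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, the number $n_c$ of clean trials satisfies

$$n_c\le6L\sqrt{(\ell+1)N}\le\eta N+Q(\ell+1).$$

Thus $\vartheta^{-Q\ell}\le\vartheta^{Q+\eta N-n_c}$.

Trials are designated before their attack variables are drawn. Given the past, $n_c$ is therefore binomial with parameters $N$ and $1-\beta$. Combining the two cases gives $\mathbb E\{V^+\mid\text{past}\}\le\lambda V+(2c)^p$, where

$$\lambda=\Big(\frac4{\Omega K}\Big)^p+(4\Omega K)^p(2K/\delta)^\omega\,\vartheta^{Q+\eta N}(\beta+1/\vartheta)^N.$$

Since $\omega=O(1/N)$ and $\ln(2K/\delta)=O(N)$, the factor $(2K/\delta)^\omega$ stays bounded. By (6), $\lambda\to0$ as $N\to\infty$. Finally, $|\xi|^p\le V$ and $|z|^p\le K^pV$, so Lemma 2.3(d) applies. ∎

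### D. Proof of Theorem 3.4

Order eigenvalues by decreasing modulus. By Yamamoto's theorem [16], the ordered singular values satisfy $\sigma_i(A^k)^{1/k}\to|\lambda_i|$. Hence, uniformly in $\theta\ge0$,

$$\prod_i\max\{1,\sigma_i(A^k)e^{-\theta k}\}=e^{k\Lambda(\theta)+o(k)},$$

and the same holds for $A_u$. The singular value decomposition gives two consequences.

* (V1) For each fixed $c'$, the set $\{x:|x|\le1,\ |A^kx-\upsilon|\le c'e^{\theta k}\}$ has volume at most $e^{-k\Lambda(\theta)+o(k)}$, uniformly in $\upsilon$ and $\theta\ge0$.
* (V2) If $\|\Gamma\|\le c_0$, the image of the unit ball under $\Gamma A_u^k$ can be covered by $e^{k\Lambda(\theta)+o(k)}$ balls of radius $e^{\theta k}$.

*Necessity.* Fix $\mathbb G$ and set the disturbances to zero. Let the attacker replace every attacked payload by one fixed payload.

For a given seed and $x_0$, consider the run of length $k$ in which every packet is attacked. Let $P(x_0)\subset\{0,\dots,k-1\}$ be its set of transmission times. This run has probability $\beta^{\#P(x_0)}$. Its received history is determined by $P(x_0)$, so its final state has the form $A^kx_0-\upsilon(P(x_0))$.

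Take $x_0$ uniform on the unit ball. For some seed, the average of

$$\beta^{\#P(x_0)}\,|A^kx_0-\upsilon(P(x_0))|^p$$

is at most $M_*$. On at least half of the ball, therefore,

$$|A^kx_0-\upsilon(P(x_0))|\le(2M_*)^{1/p}\beta^{-\#P(x_0)/p}.$$

There are at most $e^{kH(N/k)}$ sets $P$ of size $N$. By (V1),

$$\frac12\le\sum_{N\le\min\{k,\,\alpha k+q_0\}}\exp\Big\{kH\Big(\frac Nk\Big)-k\Lambda\Big(\frac N{kp}\ln\frac1\beta\Big)+o(k)\Big\}.$$

Letting $k\to\infty$ gives $\Delta(\alpha)\ge0$.

*Sufficiency.* By continuity, there are $r\in(0,\alpha)$ and $\theta\in\big(0,\frac rp\ln\frac1\beta\big)$ with $H(r)>\Lambda(\theta)$. For large $\tau$, put

$$N=\lfloor r\tau\rfloor,\qquad J=\lceil\log_2(N+1)\rceil,\qquad\delta=\Omega^{-2}.$$

Against $\mathsf F$, the presence or absence of a packet conveys one bit without error. The sensor first uses a fixed number of windows, with $z=0$ and one bit per window, to tell the controller $\Gamma$. Both then know a bound $R\ge|\chi|$, and hence $|\xi|\le\Omega R$.

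Each later window consists of $\tau-4n-J$ data slots, $n$ unused slots and $J$ index slots. There are $e^{\tau H(r)+o(\tau)}$ ways to choose $N$ data slots. For large $\tau$, distinct choices can therefore label the balls of the cover in (V2), with $k=\tau$.

The sensor transmits in the $N$ slots labelling a ball that contains $\xi/R$. Every packet carries $\mathrm q(\xi/R)$, with $\mathrm q$ the rounding map for the present $\delta$. After the unused slots, the sensor knows what was received. It uses the index slots to convey the number of a packet that arrived unchanged, or zero if none did. At most $N+J\le\alpha\tau$ packets are sent.

If a packet arrived unchanged, the controller takes $z=R\,\mathrm q(\xi/R)$, and then $\varepsilon\le2R/\Omega$. Otherwise it takes $z$ to be $R$ times the centre of the labelled ball, and then $\varepsilon\le2e^{\theta\tau}R$. The second case has conditional probability at most $\beta^N$.

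The controller knows which case occurred. It sets $R^+$ equal to $c$ plus $c_0$ times the corresponding bound on $\varepsilon$. By (2), $|\chi^+|\le R^+$, and

$$\mathbb E\{(R^+)^p\mid\text{past}\}\le(4c_0)^p\big(\Omega^{-p}+\beta^Ne^{p\theta\tau}\big)R^p+(2c)^p.$$

The coefficient of $R^p$ tends to zero as $\tau\to\infty$. Since $\xi$ and $z$ are bounded by fixed multiples of $R$, Lemma 2.3(d) completes the proof. ∎
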